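# The Price of Omitting the Jacobian: Rigidity and Instability in the Training of Implicit Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian-free backpropagation (JFB) trains an implicit network by differentiating only the last step of its fixed point iteration. Its justification is a descent property for single samples. We determine what is lost on data sets. First, we prove a rigidity theorem for all nondegenerate analytic backward passes: if the true weights are never unstable, whatever the data set, then the pass computes the exact gradient, up to one constant matrix and one scalar per sample. Second, for almost every tanh equilibrium network, there is an input distribution under which stochastic JFB converges to a global minimizer with probability zero. This holds from every initialization, for arbitrarily small contraction factors, and for every truncation of the Neumann series. Third, failure also occurs on random data. We compute the limiting loss curve of linearized training and find a band of sample sizes in which it grows exponentially at every step size. For a perfectly conditioned network with $P$ weights, $N$ samples and contraction factor $\gamma$, the band is exactly $1-\gamma^2<N/P<(1-\gamma^2)^{-1}$, apart from its endpoints.

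---

An implicit network maps data $d$ to an inference through a fixed point (Bai, Kolter, and Koltun 2019):

$$\mathcal N_\Theta(d)=S_\Theta(u_d^\star),\qquad u_d^\star=T_\Theta(u_d^\star;d).\tag{1}$$

If $T_\Theta(\cdot\,;d)$ is a $\gamma$-contraction and the output is scalar, the gradient $\psi_\Theta(d)=\nabla_\Theta\mathcal N_\Theta(d)$ is given by

$$\psi_\Theta(d)^\top=\frac{\partial S_\Theta}{\partial u}\sum_{l=0}^{\infty}\Big(\frac{\partial T_\Theta}{\partial u}\Big)^l\,\frac{\partial T_\Theta}{\partial\Theta}+\frac{\partial S_\Theta}{\partial\Theta}.\tag{2}$$

JFB, introduced by Wu Fung et al. (2022), keeps only the term $l=0$. We write $\mathrm{JFB}_k$ for the rule that keeps the terms $l\le k$. Such truncations are now also used to train looped transformers (Huang et al. 2026; Xiong et al. 2026).

Wu Fung et al. proved that JFB is a descent direction for one sample when the weight Jacobian is well conditioned. They suggested that this condition can be ignored in practice, because bad cases are rare and updates are averaged over many samples. They left the stochastic analysis open. This leaves three questions.

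- ▸ Which approximate gradients are safe on every data set?
- ▸ Does stochastic JFB converge on a standard architecture?
- ▸ Is failure rare when the data are random?

We answer the first with a **rigidity theorem**: up to a constant matrix and a reweighting of samples, only the exact gradient is safe (Theorem 3.1). The theorem does not use the form (1), so it also constrains other substitutes for backpropagation, such as feedback alignment (Lillicrap et al. 2016). It leads to a negative answer to the second question, for almost all weights and every $k$ (Theorem 3.2).

The answer to the third is a **sample-size law** (Theorem 3.3). Let $\vartheta_1,\dots,\vartheta_P$ be the principal angles between the function spaces spanned by the components of the exact and approximate gradients. In high dimension, and under a concentration assumption, training on $N$ random samples is unstable throughout the range

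$$P\le N<P_{\mathrm{eff}}\triangleq\sum_{i=1}^P\sec^2\vartheta_i .\tag{3}$$

## 1 Why Do Data Sets Matter?

**Descent on each sample is not enough.** Take a linear model with two weights and two samples. Let the exact gradients be $\psi_\pm=(1,\pm\epsilon)$, and replace them by $\phi_\pm=(1,\mp\epsilon)$. The angle between $\phi_\pm$ and $\psi_\pm$ is as small as we please. Yet the averaged update multiplies the weight error by $\mathrm I-\eta\,\mathrm{diag}(1,-\epsilon^2)$, which diverges for every step size $\eta>0$. Our results show that this reversal of orientation is unavoidable on some data sets, and typical at certain sample sizes.

**What earlier guarantees give.** Geng et al. (2021) give sufficient conditions for truncated gradients to be descent directions. Bolte, Pauwels, and Vaiter (2023) bound the error of JFB in proportion to $\gamma$ and deduce approximate criticality. The closest result is that of Gelphman et al. (2026), who prove that minibatch JFB converges to stationary points in optimal control. Besides conditioning, they assume that the variance across samples is small relative to a mean gradient term. Theorem 3.2 shows that an assumption on the data distribution is indispensable for convergence to a minimizer.

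**Limitations.** We treat scalar outputs, and Theorems 3.1 and 3.2 require analytic activations. The distribution in Theorem 3.2 depends on the true weights, and we do not quantify the remaining risk. Theorem 3.3 concerns linearized full-batch training, with the size sent to infinity before the number of steps. Its convergence half needs an extra orthogonality condition. In the example of Section 4.1 that condition holds and the linearization is exact.

## 2 Training Formulation

Inputs lie in $\mathbb R^m$, latent variables in $\mathbb R^n$, and weights in $\mathbb R^P$. Matrix norms are operator norms unless marked otherwise. A *backward rule* is a map $\phi_\Theta(d)\in\mathbb R^P$ used in place of $\psi_\Theta(d)$. With the squared loss, a sample $(d,y)$ produces the update

$$\Theta\leftarrow\Theta-\eta\,\big(\mathcal N_\Theta(d)-y\big)\,\phi_\Theta(d).\tag{4}$$

We work in the well-specified setting, where $\mathbb E[y\mid d]=\mathcal N_{\Theta^\star}(d)$ for some true weights $\Theta^\star$. Write $\phi=\phi_{\Theta^\star}$ and $\psi=\psi_{\Theta^\star}$, and set

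$$A=\mathbb E[\phi\psi^\top],\qquad \Sigma_\phi=\mathbb E[\phi\phi^\top],\qquad \Sigma_\psi=\mathbb E[\psi\psi^\top].$$

The mean of the update (4) vanishes at $\Theta^\star$ and has derivative $-\eta A$ there. We call $\Theta^\star$ *unstable* if $A$ has an eigenvalue with negative real part. This never happens for the exact gradient, since then $A=\Sigma_\psi\succeq0$.

**Remark 2.1.** If $\det A<0$, then $A$ has a negative real eigenvalue. So does $CA$ for every positive definite $C$. An instability of this kind therefore survives layerwise learning rates and every other positive definite preconditioner, even one chosen after seeing the data.

**Related instabilities.** Updates that ignore a feedback path are known to diverge on particular problems in system identification (Ljung 1977) and temporal difference learning (Baird 1995). Ghosh and Bellemare (2020) show that invariant feature spaces suffice for stability in the latter. Theorem 3.1 proves that a condition of this kind is necessary, for general models and rules. Its use of sign changes of interpolation determinants in two or more dimensions follows Mairhuber (1956).

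**Random matrices.** For isotropic complex Gaussian features, the spectrum of the empirical version of $A$ fills a shifted ellipse (Akemann, Byun, and Kang 2021). The thresholds in Section 4.1 are the points where that ellipse reaches the origin. Theorem 3.3 allows general covariances and dependent coordinates. Its proof uses the leave-one-out method (Bai and Zhou 2008) with two resolvents, as Atanasov et al. (2025) do for exact gradients.

## 3 Backpropagation

We first ask which rules are stable on all data sets.

**Assumption 3.1.** The set $\mathcal D\subseteq\mathbb R^m$ is open and connected. The maps $\phi,\psi:\mathcal D\to\mathbb R^P$ are real analytic, and each has linearly independent components. The matrix $[\psi,\ \partial\psi/\partial d]$ has rank at least three at some point.

**Remark 3.1.** The rank condition says that the direction of the gradient varies in at least two dimensions. It cannot be dropped: Theorem 3.1 fails for $m=1$, $\psi=(1,d,d^2)$ and $\phi=(1,e^d,e^{2d})$.

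**Theorem 3.1 (Rigidity).** *Under Assumption 3.1, exactly one of the following holds.*

*(a) There are $P$ inputs in $\mathcal D$ such that $\det A<0$ for every distribution whose support consists of these inputs.*

*(b) There are a constant matrix $B$ with $\det B>0$ and a scalar function $a\ge0$ such that*

$$\phi(d)=a(d)\,B\,\psi(d)\qquad\text{whenever }\psi(d)\ne0.\tag{5}$$

If (5) holds with $B$ invertible, the rule $B^{-1}\phi$ has $A=\mathbb E[a\psi\psi^\top]\succeq0$. Applying the theorem to $C\phi$ gives the converse, and hence a characterization.

**Corollary 3.1.** *Under Assumption 3.1, there is an invertible matrix $C$ such that the rule $C\phi$ is unstable on no finite data set if and only if (5) holds with $a\ge0$ and $B$ invertible.*

Wu Fung et al. interpret JFB as a preconditioned gradient, with a preconditioner that changes from sample to sample. Corollary 3.1 says that only a scalar factor may change. This freedom covers the GLM-tron of Kakade et al. (2011). It also covers JFB when the readout is fixed and $T_\Theta$ depends on $u$ only through the output.

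Standard implicit networks feed back a hidden state, and they fall on the other side. Consider

$$T_\Theta(u;d)=\tanh(Wu+Ud+b),\qquad S_\Theta(u)=c^\top u+c_0,\tag{6}$$

with all weights $\Theta=(W,U,b,c,c_0)$ trained in the set $\mathcal W=\{\Theta:\|W\|<1\}$. A run that leaves $\mathcal W$ is stopped and counted as not converging.

**Theorem 3.2 (Nonconvergence).** *Let $n\ge2$ and $m\ge3$. For Lebesgue almost every $\Theta^\star\in\mathcal W$, every $k\ge0$ and every open ball $\mathcal D$, there is a smooth probability density with compact support in $\mathcal D$ that has the following property.*

*Draw $d_t$ independently from this density. Let $y_t=\mathcal N_{\Theta^\star}(d_t)+\varepsilon_t$, where the noise is i.i.d., independent of the inputs, bounded, centered and of positive variance. Let $\phi_\Theta$ be $\mathrm{JFB}_k$. For every initialization, positive definite $C$, $\eta>0$ and $\beta\in(1/2,1]$, the iterates*

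$$\Theta_{t+1}=\Theta_t-\eta\,t^{-\beta}\big(\mathcal N_{\Theta_t}(d_t)-y_t\big)\,C\phi_{\Theta_t}(d_t)$$

*converge to a global minimizer of the risk in $\mathcal W$ with probability zero. For the exact gradient flow, every global minimizer is exponentially attracting.*

The theorem includes weights with $\|W\|$ arbitrarily small. In that regime $\psi^\top\phi=\|\psi\|^2+O(\|W\|)>0$ on $\mathcal D$. So near $\Theta^\star$, JFB is a descent direction for every single sample.

**Random data.** Now draw $N$ inputs independently from a given distribution, and write $\phi_j=\phi(d_j)$ and $\psi_j=\psi(d_j)$. With noiseless labels, full-batch training linearized at $\Theta^\star$ has weight error and training loss

$$\delta_t=(\mathrm I-\eta\hat A)^t\delta_0,\qquad \hat A=\frac1N\sum_{j=1}^N\phi_j\psi_j^\top,\qquad \mathcal L_t=\frac1N\sum_{j=1}^N(\psi_j^\top\delta_t)^2 .\tag{7}$$

We take $\delta_0$ to be a centered Gaussian with covariance $\mathrm I/P$, independent of the data.

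**Assumption 3.2.** Along a sequence of problems, $P\to\infty$ and $P/N\to\alpha\in(0,\infty)$. There are constants $K,\nu>0$ such that $\xi=(\phi,\psi)\in\mathbb R^{2P}$ satisfies, for every deterministic matrix $M$,

$$\|\xi\|^2\le KP,\qquad \|\mathbb E\,\xi\xi^\top\|\le K,\qquad \mathrm{Var}(\xi^\top M\xi)\le KP^{2-\nu}\|M\|^2,\qquad A+A^\top\succeq2\nu\mathrm I .$$

The last condition says that the rule is stable with infinitely many samples. Any instability is therefore caused by sampling. Define

$$\begin{aligned}
\zeta(\kappa)&=\kappa-\lim\tfrac{\kappa}{N}\operatorname{tr}\big[A(A+\kappa)^{-1}\big],\\
\rho(\kappa,\kappa')&=\lim\tfrac1N\operatorname{tr}\big[\Sigma_\psi(A+\kappa)^{-1}\Sigma_\phi(A+\kappa')^{-\top}\big],\\
h(\kappa,\kappa')&=\lim\tfrac1P\operatorname{tr}\big[\Sigma_\psi(A+\kappa)^{-1}(A+\kappa')^{-\top}\big].
\end{aligned}$$

The resolvents are locally uniformly bounded on $\{\operatorname{Re}\kappa>-\nu\}\cup\{|\kappa|>K\}$. By Montel's theorem the limits exist locally uniformly along a subsequence, and we work along any such subsequence. Let $\kappa_0$ be the largest nonnegative zero of $\zeta$, and define the *stability index* $\rho_0=\rho(\kappa_0,\kappa_0)$.

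**Theorem 3.3 (Sample-size law).** *Under Assumption 3.2, for each fixed $t$ and $\eta$, the loss $\mathcal L_t$ converges in probability to a constant $L_t$.*

*(a) If $\rho_0>1$, there is $\omega>0$ such that $\limsup_{t\to\infty}L_t^{1/(2t)}\ge1+\eta\omega$ for every $\eta>0$.*

*(b) If $\rho_0<1$ and $\mathbb E[\phi(\psi-\phi)^\top]=0$, there are $K',\omega>0$ such that $L_t\le K'(1-\eta\omega)^t$ for all sufficiently small $\eta$.*

*(c) If $\alpha\le1$, then $\rho_0=\lim P_{\mathrm{eff}}/N$, where the angles in (3) are taken in $L^2$ of the input distribution.*

For the exact gradient all angles vanish, and the range (3) is empty. Any error that tilts a fixed fraction of the tangent directions by a fixed angle opens a band of width proportional to $P$.

## 4 Examples

### 4.1 A Network with Exact Thresholds

Let $d=(s,x)$ be uniform on $\{\pm1\}^n\times\{\pm1\}^n$, let $0<\gamma<1$, and set

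$$T_\Theta(u;d)_i=s_i(\gamma u_{i-1}+\theta_i^\top x),\qquad u_0=0,\qquad S(u)=\sum_{i=1}^nu_i.\tag{8}$$

The weights $\theta_1,\dots,\theta_n$ number $P=n^2$. The operator is a $\gamma$-contraction, and $\partial T_\Theta/\partial\Theta$ has orthogonal rows of equal length. Thus the conditioning required by Wu Fung et al. holds with condition number one. The output is linear in $\Theta$, so the loss is convex and (7) is exact.

**Corollary 4.1.** *Train (8) with $\mathrm{JFB}_k$ as $n\to\infty$. The limiting loss grows exponentially, in the sense of Theorem 3.3(a), if*

$$1-\gamma^{2k+2}<\lim\frac NP<\frac1{1-\gamma^{2k+2}}.$$

*It decays exponentially for small step sizes if $\lim N/P$ lies outside the closure of this interval.*

For $\gamma=0.9$, plain JFB diverges whenever $0.19<N/P<5.26$. Adding data to an overparameterized problem can therefore destroy convergence. The corollary also says where to truncate the Neumann series: choose $k$ so that $\gamma^{2k+2}<1-\min(N/P,\,P/N)$.

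### 4.2 The Tanh Network on Uniform Inputs

Take (6) with $m=n$ and $d$ uniform on $[-1,1]^n$. The true weights are $U=\mathrm I$, $b=0$, $c=\mathbf 1$, $c_0=0$ and $(Wu)_i=\gamma u_{i-1}$, with indices modulo $n$. We train $W$ and $U$, projecting each update to have zero column sums. This removes $2n$ directions of unbounded curvature and leaves $P=2n(n-1)$.

**Corollary 4.2.** *For each $k$ there are $\gamma_k,\sigma_k>0$ with the following property. If $0<\gamma<\gamma_k$ and $1\le\lim N/P<1+\sigma_k\gamma^{2k+2}$, then $\mathrm{JFB}_k$ satisfies Assumption 3.2 and $\rho_0>1$.*

So on this nonlinear network JFB is stable with infinite data, but its linearized loss grows exponentially on a typical sample of this size.

## 5 Conclusion

Descent on single samples does not carry over to data sets, at any contraction factor or truncation order. Among nondegenerate analytic rules, stability on all data sets forces the exact gradient, up to a constant matrix and a reweighting of samples. On random data, omitting the Jacobian opens an unstable band of sample sizes at the interpolation threshold. Under the orthogonality condition of Theorem 3.3(b), the stability index also gives convergence outside the band. Extending the rigidity theorem to vector outputs, and describing the nonlinear dynamics inside the band, remain open.

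# Appendix

## A Proofs

Besides textbook facts, we use three published results.

**Local fundamental theorem of projective geometry** (see Shiffman 1995). A continuous injective map from a connected open subset of $\mathbb{RP}^2$ to $\mathbb{RP}^2$ that takes collinear points to collinear points is the restriction of a projective linear map.

**Avoidance of unstable points** (Pemantle 1990; see also Brandière and Duflo 1996). Let $X_{t+1}=X_t+\eta t^{-\beta}(F(X_t)+e_t)$, where $\beta\in(1/2,1]$, $F$ is smooth, and $e_t$ has conditional mean zero. Suppose $F(p)=0$ and $F'(p)$ has an eigenvalue with positive real part. Suppose also that, whenever $X_t$ is near $p$, the noise is uniformly bounded and the conditional mean of $(v^\top e_t)_+$ is bounded away from zero over unit vectors $v$. Then $\mathbb P(X_t\to p)=0$.

**Matrix Chernoff bound** (Tropp 2012). Let $Y_j$ be independent positive semidefinite $q\times q$ matrices with $\|Y_j\|\le r$ and $\|\sum\mathbb EY_j\|\le\mu$. Then $\mathbb P(\|\sum Y_j\|\ge x)\le q(e\mu/x)^{x/r}$ for $x\ge\mu$.

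We also use repeatedly that a nonzero analytic function on a connected open set vanishes only on a closed set of measure zero.

### Rigidity

For inputs $d_1,\dots,d_P$, let $\Phi$ and $\Psi$ be the square matrices with rows $\phi(d_j)^\top$ and $\psi(d_j)^\top$. A distribution with masses $\mu_j>0$ on these inputs has $\det A=\det\Phi\,\det\Psi\prod_j\mu_j$. So alternative (a) fails exactly when

$$\det\Phi\,\det\Psi\ge0\qquad\text{on }\mathcal D^P.\tag{9}$$

We write $x\wedge y=0$ when the vectors $x$ and $y$ are linearly dependent.

**Lemma A.1.** *If $P=3$ and Assumption 3.1 and (9) hold, then $\phi\wedge B\psi=0$ on $\mathcal D$ for some invertible $B$.*

*Proof.* On a dense open set, $[\psi,\partial\psi/\partial d]$ has rank three, $\phi\ne0$, and the first component of $\psi$ is nonzero. Near a point of this set, choose analytic coordinates $(x,y)\in\mathbb R^2\times\mathbb R^{m-2}$, ranging over a box, in which $\psi$ is a nonvanishing multiple of $(1,x_1,x_2)$.

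Suppose three points of the box have collinear $x$-coordinates. Then $\det\Psi$ takes both signs arbitrarily near this triple, so (9) forces $\det\Phi=0$ at the triple.

Apply this to $(x,y)$, $(x,y')$ and an arbitrary third point. The values of $\phi$ on any open set span $\mathbb R^3$, so $\phi(x,y)\wedge\phi(x,y')=0$. Thus the direction of $\phi$ is an analytic map $F(x)$ into $\mathbb{RP}^2$. It takes segments into lines, and it takes no open set into a line.

If $F$ had rank at most one everywhere, then near a point of maximal rank the image of a neighborhood would lie in the image of one segment, by the constant rank theorem. That image lies in a line, which is impossible. Hence $F$ is a local diffeomorphism somewhere, and it is projective linear there. This gives $\phi\wedge B\psi=0$ on an open set, and so on $\mathcal D$. ∎

**Theorem 3.1 (restated).** *Under Assumption 3.1, condition (9) holds if and only if (5) holds with $a\ge0$ and $\det B>0$.*

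*Proof.* Whenever $\phi=aB\psi$ at $d_1,\dots,d_P$, we have

$$\det\Phi\,\det\Psi=\det B\,(\det\Psi)^2\prod_ja(d_j).\tag{10}$$

The left side also vanishes if some $\psi(d_j)=0$. So (b) implies (9).

Now assume (9). We choose convenient bases (Step 1), apply Lemma A.1 to each triple of basis functions (Step 2), and fix the signs (Step 3).

**Step 1.** Let $V$ and $V'$ be the spans of the components of $\psi$ and $\phi$. By the rank condition, there are a point $d_0$ and three functionals, taken from the value and the first derivatives at $d_0$, that are independent on $V$. Point evaluations span the duals of $V$ and $V'$. Therefore a generic tuple $(d_1,\dots,d_P)$ has two properties:

- $\det\Phi\det\Psi>0$;
- the evaluations at any $P-3$ of its points, together with the three functionals, form a basis of the dual of $V$.

Fix such a tuple. Let $(e_i)$ and $(e_i')$ be the bases of $V$ and $V'$ with $e_i(d_j)=e'_i(d_j)=\delta_{ij}$. This change of bases divides the left side of (9) by a positive number, so (9) holds for $e$ and $e'$.

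**Step 2.** Let $I$ be a set of three indices. In (9), keep the $j$-th point equal to $d_j$ for $j\notin I$, and vary the other three. The determinants reduce to the $3\times3$ determinants of $e_I=(e_i)_{i\in I}$ and $e'_I$. The components of $e_I$ span the functions in $V$ that vanish at the frozen points. By Step 1, $e_I$ therefore satisfies the rank condition at $d_0$.

Lemma A.1 gives $e_I'\wedge B_Ie_I=0$ with $B_I$ invertible. Evaluating at $d_i$ for $i\in I$ shows that $B_I$ is diagonal. Taking $I\supseteq\{1,i\}$, we obtain constants $\beta_i\ne0$ with $e_i'e_1=\beta_i\,e_1'e_i$. Hence $e'=(e_1'/e_1)\operatorname{diag}(\beta_i)\,e$ on a dense set. Returning to the original bases and using continuity, $\phi\wedge B\psi=0$ on $\mathcal D$ for an invertible $B$.

**Step 3.** Where $\psi\neq0$, we now have $\phi=aB\psi$ with $a$ continuous. Suppose $a$ takes both signs. Choose $P$ generic points in $\{a>0\}$, and then move one of them to a generic point of $\{a<0\}$. By (10), one of these two tuples violates (9). So, replacing $(a,B)$ by $(-a,-B)$ if necessary, $a\ge0$. Evaluating (10) at a generic tuple gives $\det B>0$. ∎

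### Nonconvergence

For the network (6), the fixed point $u=u_d^\star$ is analytic in $(\Theta,d)\in\mathcal W\times\mathbb R^m$, by the implicit function theorem. With $D=\operatorname{diag}(1-u_i^2)$, formula (2) reads

$$\psi=\big(\lambda\otimes(u,d,1),\ u,\ 1\big),\qquad \lambda=\sum_{l\ge0}(DW^\top)^lDc.\tag{11}$$

The rule $\mathrm{JFB}_k$ is obtained by stopping this sum at $l=k$.

**Lemma A.2.** *Let $n,m\ge2$ and $k\ge0$. For almost every $\Theta^\star\in\mathcal W$, Assumption 3.1 holds on every open ball, and on every open ball $\phi\wedge B\psi\equiv0$ implies $B=0$.*

*Proof.* By analyticity in $d$, it suffices to work on $\mathbb R^m$. Each asserted property is a lower bound on the rank of a linear map defined on a finite-dimensional space. It is therefore witnessed by a nonzero minor involving finitely many inputs. Such a minor is analytic on the connected set $\mathcal W$. So it suffices to verify each property at one choice of weights. We verify Assumption 3.1 at $W=0$ (Step 1), and the last property at $W=\epsilon\mathrm I$ (Step 2).

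**Step 1.** Take $W=0$, $b=0$ and $c=\mathbf1$. Choose $U$ so that its rows $U_i$ are linearly independent over $\mathbb Q$, and $U_1,U_2$ are linearly independent over $\mathbb R$. Exponentials with distinct linear exponents are linearly independent over polynomials, and $u_i=\tanh(U_id)$ is a Möbius function of $e^{2U_id}$. Hence $u_1,\dots,u_n$ and the coordinates $d_1,\dots,d_m$ of the input are algebraically independent.

Here $\phi=\psi=\psi_0$, whose components are

$$(1-u_i^2)u_j,\qquad(1-u_i^2)d_l,\qquad1-u_i^2,\qquad u_i,\qquad1.$$

These are polynomials of degree at most three with distinct leading monomials, so they are linearly independent. The components $1,u_1,u_2$ give the rank condition.

**Step 2.** Now take $W=\epsilon\mathrm I$. By (11), $\psi-\phi=\epsilon^{k+1}\chi_\epsilon$, where $\chi_\epsilon$ tends to a limit $\chi_0$ as $\epsilon\to0$. The last component of $\chi_0$ is zero, and its $b_i$ component is $(1-u_i^2)^{k+2}$.

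Suppose that along a sequence of nonzero $\epsilon\to0$ there are $B\ne0$ with $\phi\wedge B\psi\equiv0$. Write $B=\beta\mathrm I+B'$ with $\operatorname{tr}B'=0$. Then

$$\phi\wedge\big(\beta\epsilon^{k+1}\chi_\epsilon+B'\psi\big)\equiv0 .$$

Normalize the pair $(\beta\epsilon^{k+1},B')$ to unit length, and pass to a limit $(\beta_0,B_0)\ne0$. Since the last component of $\psi_0$ is $1$, we get

$$\beta_0\chi_0+B_0\psi_0=a\,\psi_0,$$

where $a$ is the last component of $B_0\psi_0$ and is therefore a polynomial.

The $b_i$ component shows that $(1-u_i^2)\big(a-\beta_0(1-u_i^2)^{k+1}\big)$ has degree at most three. So $a-\beta_0(1-u_i^2)^{k+1}$ has degree at most one. Subtracting the cases $i=1$ and $i=2$ gives $\beta_0=0$.

Then $a(d)$ is an eigenvalue of $B_0$ for every $d$, so $a$ is constant. The values of $\psi_0$ span $\mathbb R^P$, so $B_0=a\mathrm I$. Its trace is zero, so $B_0=0$, a contradiction. ∎

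A signed permutation matrix $O$ acts on weights by $(W,U,b,c,c_0)\mapsto(OWO^\top,OU,Ob,Oc,c_0)$. This action preserves $\mathcal N_\Theta$ and transforms $\phi$ and $\psi$ by the same orthogonal matrix. The next lemma is an implicit counterpart of the uniqueness theorem of Sussmann (1992).

**Lemma A.3.** *Let $\Theta\in\mathcal W$ have all $c_i\ne0$ for $1\le i\le n$, and let every set of at most three rows of $U$ be linearly independent. If $\Theta'\in\mathcal W$ and $\mathcal N_{\Theta'}=\mathcal N_\Theta$ on a nonempty open set, then $\Theta'$ is a signed permutation of $\Theta$.*

*Proof.* By analyticity, the outputs agree on $\mathbb R^m$. Take $d=rv+x$ and let $r\to\infty$. In either network, a neuron whose input row is not orthogonal to $v$ tends to $\pm1$. The other neurons tend to the unique solution of their own contractive equations, with those signs substituted.

First take $x=0$. For generic $v$, the limiting output of $\Theta$ is $c_0+\sum_ic_i\operatorname{sign}(U_iv)$. It jumps across $n$ distinct hyperplanes. The limiting output of $\Theta'$ is locally constant off the hyperplanes $\ker U_i'$ with $U_i'\neq0$. So after a signed permutation, $U_i'=\varrho_iU_i$ with $\varrho_i>0$. Comparing the jumps gives $c'=c$, and then $c_0'=c_0$.

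Next take $v$ in $\ker U_i$ but in none of the other hyperplanes, and set $s_j=\operatorname{sign}(U_jv)$. Since the outputs agree, neuron $i$ has the same limit $p$ in both networks. This limit satisfies

$$\operatorname{artanh}p=W_{ii}\,p+U_ix+b_i+\sum_{j\ne i}W_{ij}s_j,$$

and the same equation with primes. As $x$ varies, $p$ covers $(-1,1)$. Eliminate $U_ix$ and use the linear independence of $\operatorname{artanh}p$, $p$ and $1$. This gives $\varrho_i=1$, $W'_{ii}=W_{ii}$ and

$$b_i'+\sum_{j\ne i}W'_{ij}s_j=b_i+\sum_{j\ne i}W_{ij}s_j .$$

The other hyperplanes meet $\ker U_i$ in distinct hyperplanes of $\ker U_i$. So each $s_j$ can be flipped alone by moving $v$. Hence $W'=W$ and $b'=b$. ∎

**Theorem 3.2 (restated in brief).** *For almost every $\Theta^\star$, every $k$ and every ball, some smooth density on the ball makes stochastic $\mathrm{JFB}_k$ converge to a global minimizer with probability zero.*

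*Proof.* We construct the density (Step 1), show that all minimizers are unstable (Step 2), and pass to the stochastic iteration (Step 3).

**Step 1.** Almost every $\Theta^\star$ satisfies the conclusion of Lemma A.2 for all $k$, and the hypotheses of Lemma A.3. Alternative (b) of Theorem 3.1 is then excluded, so (a) holds. Mollify the uniform distribution on the resulting $P$ inputs. If the mollifier is narrow enough, $\det A<0$ still holds.

**Step 2.** A global minimizer has the same output as $\Theta^\star$ on the support of the density. By Lemma A.3, the global minimizers are the finitely many signed permutations of $\Theta^\star$. Their matrices $A$ are orthogonally conjugate, so $\det(CA)<0$ at each of them.

Since $A$ is invertible, $\Sigma_\phi$ and $\Sigma_\psi$ are positive definite. The risk has Hessian proportional to $\Sigma_\psi$, which proves the claim about the exact gradient.

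**Step 3.** At a minimizer, the mean field has derivative $-CA$, which has a positive eigenvalue. The noise there is $\varepsilon\,C\phi(d)$. It is centered and has positive definite covariance, so the mean of its positive part in any unit direction is positive. By continuity and compactness, this mean is bounded away from zero uniformly near the minimizer. The noise is also bounded there. The avoidance theorem applies, and a finite union over the minimizers completes the proof. ∎

### The sample-size law

Since $\zeta(\kappa)=\kappa+O(1)$ at infinity, $\zeta$ has an analytic inverse $\kappa(z)$ for large $|z|$. Define

$$F(z,z')=\frac{h(\kappa(z),\kappa(z'))}{1-\rho(\kappa(z),\kappa(z'))}.\tag{12}$$

**Lemma A.4.** *Under Assumption 3.2, for fixed $t$ and $t'$,*

$$\frac1N\sum_j(\psi_j^\top\delta_t)(\psi_j^\top\delta_{t'})\ \longrightarrow\ L_{t,t'}=\frac1{(2\pi i)^2}\oint\!\!\oint(1+\eta z)^t(1+\eta z')^{t'}F(z,z')\,dz\,dz'\tag{13}$$

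*in probability, where the contours are large circles.*

*Proof.* We work with formal power series in $w$ and $w'$. Let $G=(\mathrm I+w\hat A)^{-1}$. A prime means that $w'$ replaces $w$. A subscript $j$ on a matrix means that the $j$-th term is removed from $\hat A$. We establish concentration (Step 1), derive a resolvent identity (Step 2), solve it (Step 3), and read off the loss (Step 4).

**Step 1.** Let $\Lambda=\log P+\|N^{-1}\sum_j\xi_j\xi_j^\top\|$. Always $\Lambda=O(P)$. By the matrix Chernoff bound, $\Lambda\le2\log P$ outside an event whose probability is smaller than every negative power of $P$.

Call a series *tame* if each coefficient has norm at most a fixed polynomial in $\Lambda$. For tame scalar series, write $x\approx y$ if each coefficient of $x-y$ has expected absolute value $O(P^{-\nu'})$ for some $\nu'>0$. This relation is preserved by sums, products, expectations, and inversion of series with constant term one.

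Let $Y$ be a product of $G$, $G'$, their transposes, and deterministic tame series. The coefficients of $Y-Y_j$ are tame and have bounded rank. Hence $P^{-1}\operatorname{tr}Y\approx P^{-1}\operatorname{tr}Y_j$. By the Efron–Stein inequality, the coefficients of $P^{-1}\operatorname{tr}Y$ have variance $P^{-1+o(1)}$. Since $\xi_j$ is independent of $Y_j$, the variance bound in Assumption 3.2 now gives

$$\tfrac1P\psi_j^\top Y_j\phi_j\approx\tfrac1P\mathbb E\operatorname{tr}(YA),\quad
\tfrac1P\phi_j^\top Y_j\phi_j\approx\tfrac1P\mathbb E\operatorname{tr}(Y\Sigma_\phi),\quad
\tfrac1P\psi_j^\top Y_j\psi_j\approx\tfrac1P\mathbb E\operatorname{tr}(Y\Sigma_\psi).\tag{14}$$

**Step 2.** Set

$$v_j=\frac{w}{1+\frac wN\psi_j^\top G_j\phi_j},\qquad v=\frac{w}{1+\frac wN\mathbb E\operatorname{tr}(GA)},\qquad R=(\mathrm I+vA)^{-1}.$$

By (14), $v_j\approx v$. The Sherman–Morrison formula gives

$$G=G_j-\tfrac{v_j}NG_j\phi_j\psi_j^\top G_j,\qquad wG\phi_j=v_jG_j\phi_j,\qquad w\psi_j^\top G=v_j\psi_j^\top G_j.\tag{15}$$

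We have $G-R=G(vA-w\hat A)R$. By (15) and the exchangeability of the samples,

$$\tfrac1P\mathbb E\operatorname{tr}\big[Y^\top(G-R)\big]=\tfrac vP\mathbb E\operatorname{tr}(Y^\top GAR)-\tfrac1P\mathbb E\big[v_1\psi_1^\top RY^\top G_1\phi_1\big].$$

In the last term, replace $v_1$ by $v$ and split $Y=Y_1+(Y-Y_1)$. By (14), the part containing $Y_1$ cancels the preceding term. Therefore

$$\tfrac1P\mathbb E\operatorname{tr}\big[Y^\top(G-R)\big]\approx-\tfrac vP\,\mathbb E\big[\psi_1^\top R\,(Y-Y_1)^\top G_1\phi_1\big].\tag{16}$$

**Step 3.** For deterministic $Y$, the right side of (16) is zero. So $G$ may be replaced by $R$ in normalized expected traces against deterministic tame series. In particular,

$$v\approx\frac{w}{1+\frac wN\operatorname{tr}[A(\mathrm I+vA)^{-1}]}.$$

Each coefficient on the right involves only earlier coefficients of $v$. By induction, the coefficients of $v$ converge to those of the solution of the limiting equation. That equation is $\zeta(1/v)=1/w$, so the limit is $1/\kappa(1/w)$.

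For $M\in\{\mathrm I,\Sigma_\phi\}$, set

$$H_M=\tfrac1P\mathbb E\operatorname{tr}(\Sigma_\psi GMG'^\top),\qquad h_M=\tfrac1P\operatorname{tr}(\Sigma_\psi RMR'^\top).$$

Take $Y=\Sigma_\psi G'M$ in (16). Using (15) and then (14),

$$H_M-h_M\approx\frac{vv'}{PN}\,\mathbb E\Big[\big(\psi_1^\top RMG_1'^\top\psi_1\big)\big(\phi_1^\top G_1'^\top\Sigma_\psi G_1\phi_1\big)\Big]\approx\frac PN\,vv'\,h_M\,H_{\Sigma_\phi}.$$

Solving first with $M=\Sigma_\phi$ and then with $M=\mathrm I$ gives

$$H_{\mathrm I}\approx\frac{h_{\mathrm I}}{1-\frac PNvv'h_{\Sigma_\phi}} .$$

Since $vR=(A+1/v)^{-1}$, the coefficients of $vv'H_{\mathrm I}$ converge to those of $F(1/w,1/w')$.

**Step 4.** Given the data, a quadratic form in $\delta_0$ with matrix $M$ has variance at most $2\|M\|^2/P$. Together with (15) and (14), this yields

$$\frac{ww'}N\sum_j(\psi_j^\top G\delta_0)(\psi_j^\top G'\delta_0)\approx\frac1{NP}\sum_jv_jv_j'\,\psi_j^\top G_jG_j'^\top\psi_j\approx vv'H_{\mathrm I}.$$

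Finally, $wG=(z+\hat A)^{-1}$ for $z=1/w$. The matrix $(\mathrm I-\eta\hat A)^t$ is the coefficient of $z^{-1}$ in the expansion of $(1+\eta z)^t(z+\hat A)^{-1}$ at infinity. Extracting this coefficient in both variables involves finitely many terms and gives (13). ∎

**Theorem 3.3 (restated in brief).** *The limiting loss grows exponentially if $\rho_0>1$. It decays exponentially for small $\eta$ if $\rho_0<1$ and $A=\Sigma_\phi$. If $\alpha\le1$, then $\rho_0=\lim P_{\mathrm{eff}}/N$.*

*Proof.* Lemma A.4 gives the limit $L_t=L_{t,t}$. Steps 1, 2 and 3 prove parts (a), (b) and (c).

**Step 1.** Since $\rho(\kappa,\kappa)\to0$ as $\kappa\to\infty$, there is $\kappa_*>\kappa_0$ with $\rho(\kappa_*,\kappa_*)=1$. Set $\omega=\min_{\kappa\ge\kappa_*}\zeta(\kappa)$. This number is positive and does not depend on $\eta$. By (13), for large $z$,

$$F(z,z)=\eta^2\sum_{t,t'\ge0}L_{t,t'}(1+\eta z)^{-t-t'-2}.$$

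Suppose $\limsup L_t^{1/(2t)}<1+\eta\omega$. By the Cauchy–Schwarz inequality, $|L_{t,t'}|\le\sqrt{L_tL_{t'}}$. So the series defines an analytic function $\tilde F$ near $[\omega,\infty)$. By (12),

$$\tilde F(\zeta(\kappa))\,\big(1-\rho(\kappa,\kappa)\big)=h(\kappa,\kappa)$$

for large real $\kappa$, and hence for all $\kappa\ge\kappa_*$ by analytic continuation. At $\kappa_*$ this gives $h(\kappa_*,\kappa_*)=0$. But $\Sigma_\phi\preceq K\mathrm I$ implies $1=\rho(\kappa_*,\kappa_*)\le\alpha K\,h(\kappa_*,\kappa_*)$, a contradiction.

**Step 2.** The orthogonality condition gives $A=\Sigma_\phi\preceq\Sigma_\psi$. Let $a_i\ge\nu$ be the eigenvalues of $A$, and let $s_i\ge a_i$ be the diagonal entries of $\Sigma_\psi$ in an orthonormal eigenbasis. Choose $\kappa_1\in(-\nu,\kappa_0)$ with $\bar\rho=\rho(\kappa_1,\kappa_1)<1$. On the half-plane $\mathbb H=\{\operatorname{Re}\kappa\ge\kappa_1\}$,

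$$|\zeta'(\kappa)-1|=\Big|\lim\frac1N\sum_i\frac{a_i^2}{(a_i+\kappa)^2}\Big|\le\lim\frac1N\sum_i\frac{s_ia_i}{|a_i+\kappa|^2}=\rho(\kappa,\bar\kappa)\le\bar\rho .$$

Hence $|\zeta(\kappa)-\zeta(\kappa')|\ge(1-\bar\rho)|\kappa-\kappa'|$ on $\mathbb H$. So $\zeta$ is injective there and has closed image. It is also increasing on the real points of $\mathbb H$, so $\zeta(\kappa_1)=-2\omega$ for some $\omega>0$.

On the boundary line of $\mathbb H$,

$$\operatorname{Re}\zeta(\kappa)=\kappa_1-\lim\frac1N\sum_i\Big(a_i-a_i^2\operatorname{Re}\frac1{a_i+\kappa}\Big)\le\zeta(\kappa_1).$$

By the open mapping theorem, the boundary of $\zeta(\mathbb H)$ therefore misses the half-plane $\{\operatorname{Re}z>-2\omega\}$. The image contains all large positive numbers, so it contains this whole half-plane.

Consequently, for large $r$, the inverse $\kappa(z)$ extends analytically to $\Omega=\{\operatorname{Re}z>-2\omega\}\cup\{|z|>r\}$, and $\rho(\kappa(z),\overline{\kappa(z)})<1$ there. By the Cauchy–Schwarz inequality, the denominator in (12) does not vanish on $\Omega^2$.

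Move both contours in (13) to the boundary of $\{\operatorname{Re}z\le-\omega,\ |z|\le2r\}$. For $\eta\le\omega/(4r^2)$, every point of this contour satisfies

$$|1+\eta z|^2\le1-2\eta\omega+4\eta^2r^2\le1-\eta\omega .$$

This gives $L_t\le K'(1-\eta\omega)^t$.

**Step 3.** We have

$$\zeta(\kappa)=\kappa\Big(1-\alpha+\alpha\kappa\lim\tfrac1P\operatorname{tr}(A+\kappa)^{-1}\Big).$$

For $\kappa>0$, the normalized trace is at least $(\nu+\kappa)/(K+\kappa)^2$. So $\alpha\le1$ implies $\kappa_0=0$, and

$$\rho_0=\lim\tfrac1N\big\|\Sigma_\psi^{1/2}A^{-1}\Sigma_\phi^{1/2}\big\|_F^2 .$$

The singular values of $\Sigma_\phi^{-1/2}A\Sigma_\psi^{-1/2}$ are the numbers $\cos\vartheta_i$. The squared norm above is therefore $P_{\mathrm{eff}}$. ∎

## B Proofs for the Examples

*Proof of Corollary 4.1.* We compute the covariances (Step 1), verify concentration (Step 2), and evaluate the stability index (Step 3).

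**Step 1.** For the network (8), $\psi=\lambda\otimes x$ and $\phi=g\otimes x$, where

$$\lambda_i=\sum_{l=0}^{n-i}\gamma^ls_is_{i+1}\cdots s_{i+l}$$

and $g_i$ is the same sum restricted to $l\le k$. Products of signs over distinct intervals are orthonormal. Hence $A=\Sigma_\phi$, and both $A$ and $\Sigma_\psi$ are diagonal with entries in $[1,(1-\gamma^2)^{-1}]$.

Put $\tau^2=1-\gamma^{2k+2}$ and $a=\tau^2/(1-\gamma^2)$. Apart from a vanishing fraction, the diagonal entries of $A$ tend to $a$ and those of $\Sigma_\psi$ tend to $a/\tau^2$. Also $\|\xi\|^2\le2P/(1-\gamma)^2$.

**Step 2.** Let $\Delta_1,\dots,\Delta_{2n}$ be the changes in $\xi$ caused by flipping one input bit. Flips of $x$ give orthogonal vectors of norm $O(\sqrt n)$. Flipping $s_j$ changes $g_i$ and $\lambda_i$ by at most $2\gamma^{j-i}/(1-\gamma)$ for $i\le j$, and leaves the other entries unchanged. By the Schur test, the matrix with columns $\Delta_l$ has norm $O(\sqrt n)$.

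For symmetric $M$ with $\|M\|\le1$, the Efron–Stein inequality gives

$$\mathrm{Var}(\xi^\top M\xi)\le\sum_l\mathbb E\big(2\Delta_l^\top M\xi+\Delta_l^\top M\Delta_l\big)^2=O(n^3)=O(P^{3/2}).$$

Thus Assumption 3.2 holds with $\nu=1/2$.

**Step 3.** The limits are $\zeta(\kappa)=\kappa\big(1-\alpha a/(a+\kappa)\big)$ and $\rho(\kappa,\kappa)=\alpha a^2/\big(\tau^2(a+\kappa)^2\big)$. Hence $\kappa_0=a\max(\alpha-1,0)$ and $\rho_0=\min(\alpha,1/\alpha)/\tau^2$. Theorem 3.3 gives both claims. ∎

*Proof of Corollary 4.2.* All constants below may depend on $k$, but not on $n$ or on $\gamma\le1/2$. We expand the features in $\gamma$ (Step 1), verify Assumption 3.2 (Step 2), and bound the principal angles (Step 3).

**Step 1.** A weight direction is a matrix $Z=(Z^W,Z^U)\in\mathbb R^{n\times2n}$ with $\mathbf1^\top Z=0$, measured in the Frobenius norm. Let $f(d)\in\mathbb R^n$ be even, with components of equal mean, and let $g(d)\in\mathbb R^{2n}$ be odd. Then $f^\top Zg=(f-\mathbb Ef)^\top Zg$, and this function has mean zero. Apply the dimension-free Poincaré inequality on the cube, first to this function and then to linear forms in $f$ and $g$. This gives

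$$\|f^\top Zg\|_{L^2}=O\big(\mathrm{Lip}(f)\,\mathrm{Lip}(g)\,\|Z\|_F\big).\tag{17}$$

Define operators into $L^2$ by $\mathcal F_\psi Z=\langle\psi,Z\rangle$ and $\mathcal F_\phi Z=\langle\phi,Z\rangle$. By (11),

$$\mathcal F_\psi Z=\sum_{l\ge0}\gamma^l\,\pi_l(u)^\top Z\begin{pmatrix}u\\d\end{pmatrix},\qquad\pi_l(u)_i=\prod_{j=0}^l(1-u_{i+j}^2),$$

and $\mathcal F_\phi$ is the sum over $l\le k$. The map $u$ is odd in $d$. Each $\pi_l(u)$ is even, and its components have equal means by cyclic symmetry.

Let $u^0=\tanh d$. We have $\|u-u^0\|_\infty\le\gamma$ and $\partial u/\partial d=(\mathrm I-DW)^{-1}D$. Therefore $\mathrm{Lip}(u)=O(1)$ and $\mathrm{Lip}(u-u^0)=O(\gamma)$. The product rule and the Schur test give

$$\mathrm{Lip}(\pi_l(u))=O(l+1),\qquad\mathrm{Lip}\big(\pi_l(u)-\pi_l(u^0)\big)=O\big((l+1)^2\gamma\big).$$

Set $\mathcal X_lZ=\pi_l(u^0)^\top(Z^Wu^0+Z^Ud)$. By (17), in operator norm,

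$$\mathcal F_\phi=\mathcal X_0+O(\gamma),\qquad\mathcal F_\psi-\mathcal F_\phi=\gamma^{k+1}\big(\mathcal X_{k+1}+O(\gamma)\big),\tag{18}$$

and all these operators have norm $O(1)$.

**Step 2.** Let $q_i=\operatorname{sech}^2d_i-\mathbb E\operatorname{sech}^2d_i$. Then

$$\mathcal X_0Z=\sum_{i,j}q_i\,\big(Z^W_{ij}\tanh d_j+Z^U_{ij}d_j\big).$$

Terms with different $j$ are orthogonal by parity. Terms with the same $j$ and different $i$ are orthogonal because the $q_i$ are centered and independent. The functions $\tanh d_j$ and $d_j$ are linearly independent, so $\mathcal X_0$ is bounded below uniformly in $n$.

By (18), $A=\mathcal F_\phi^*\mathcal F_\psi=\mathcal X_0^*\mathcal X_0+O(\gamma)$. Its symmetric part is therefore uniformly positive definite for small $\gamma$. The covariances are bounded. Also $\|\xi\|=O(n)$ and $\mathrm{Lip}(\xi)=O(\sqrt n)$, so the Poincaré inequality gives $\mathrm{Var}(\xi^\top M\xi)=O(n^3)\|M\|^2$. Thus Assumption 3.2 holds.

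**Step 3.** Let $\Pi_0$, $\Pi_\phi$ and $\Pi_\psi$ be the orthogonal projections onto the ranges of $\mathcal X_0$, $\mathcal F_\phi$ and $\mathcal F_\psi$. Consider directions $Z$ with $Z^W_{ij}=Z^U_{ij}=0$ whenever $j\in\{i,\dots,i+k+1\}$. They form a subspace of dimension $P-O(n)$. For such $Z$, the function $\mathcal X_{k+1}Z$ equals

$$\sum_{i,j}q_iq_{i+1}\cdots q_{i+k+1}\big(Z^W_{ij}\tanh d_j+Z^U_{ij}d_j\big)$$

plus functions of at most $k+2$ coordinates. The displayed terms are orthogonal to each other and to all such functions, including the range of $\mathcal X_0$. Hence $(\mathrm I-\Pi_0)\mathcal X_{k+1}$ is bounded below on this subspace. Its squared Hilbert–Schmidt norm is therefore at least a constant times $P$ for large $n$.

By (18) and Step 2, $\Pi_\phi=\Pi_0+O(\gamma)$. Since $(\mathrm I-\Pi_\phi)\mathcal F_\phi=0$, for small $\gamma$ we obtain

$$\sum_i\sin^2\vartheta_i=\|(\mathrm I-\Pi_\phi)\Pi_\psi\|_{\mathrm{HS}}^2\ge\frac{\|(\mathrm I-\Pi_\phi)(\mathcal F_\psi-\mathcal F_\phi)\|_{\mathrm{HS}}^2}{\|\mathcal F_\psi\|^2}\ge\sigma_k\gamma^{2k+2}P$$

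for some $\sigma_k>0$. Finally, $\sec^2\vartheta\ge1+\sin^2\vartheta$, so $P_{\mathrm{eff}}\ge(1+\sigma_k\gamma^{2k+2})P$. Theorem 3.3(c) gives $\rho_0>1$ in the stated range. ∎
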